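# On the convergence of pruned *gen*-OMP for arbitrary overlapping groups under RIP conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy minimization of a convex function whose features come in blocks of size at most $g$ that may overlap in any way. We assume smoothness along single blocks and strong convexity along unions of order $\kappa k$ blocks, where $\kappa$ is the ratio of the two constants. We prove that *gen*-OMP, restarted periodically after a pruning step, does at least as well as every point supported on $k$ blocks, after a number of steps that involves no accuracy parameter. Its supports have fractional cover number $O(\kappa k)$ and lie in $O((\kappa+\log g)k)$ blocks. The blocks need only be accessible through a head approximation, so model-based compressed sensing requires no tail approximation. In particular, with high probability, all signals supported on $k$ out of $m$ arbitrary groups are recovered in polynomial time from $O(k(g+\log m))$ Gaussian measurements. The count of steps reduces to two one-dimensional maps.

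## 1. Introduction

Our purpose is to obtain, for every kind of structured support, the type of guarantee that Orthogonal Matching Pursuit has for ordinary sparsity. Zhang [24] proved that, under restricted isometry (RIP) conditions, OMP and its convex version *gen*-OMP compete with any $M$-sparse point after $O(M)$ steps. Lozano, Nowicki and Świrszcz [14] sharpened his count by following a one-dimensional map. They isolated the reason why the accuracy does not enter: as the error falls, the features of the unknown point are gained one after another. Greedy selection of disjoint groups was studied in [15].

For overlapping groups the known guarantees are weaker. The general bound for the structured OMP of Huang, Zhang and Metaxas [7] contains a factor $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. So does the bound of Jain, Rao and Dhillon [9] for hard thresholding. This factor multiplies the size of the support, hence the order of the RIP and the number of measurements, and it excludes exact recovery.

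Model-based compressed sensing avoids the factor by projecting onto the model [3]. Hegde, Indyk and Schmidt [6] replaced the projection by two oracles. A *head approximation* finds a support that captures a fixed fraction of the best possible energy. A *tail approximation* finds a support whose error is within a fixed factor of the best. For overlapping groups the first is easy. The second, even with a constant factor more groups, would approximate Set Cover within a constant, which is NP-hard. Tail approximations are available under restrictions such as bounded overlap [2].

We show that the tail oracle is not needed. A head oracle yields a tail approximation whose support is covered *fractionally* by few blocks, and restricted strong convexity passes from unions of blocks to fractionally covered sets. The algorithm can therefore work on such sets without ever finding a small integral cover.

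In this section we define the maps and the algorithm and state the results. Section 2 proves Theorem 1.1 on the maps. Section 3 uses it to prove Theorems 1.2 and 1.3 on the algorithm and Corollary 1.4 on recovery. Section 4 shows that neither *gen*-OMP without pruning nor the usual convex relaxation has the same recovery guarantee.

### 1.1. The maps $f$ and $\varphi$

For $v>0$ let
$$f_v(u)=u-\max(u,v)^2 .$$
Given positive numbers $a_1,\dots,a_M$, let $\Sigma$ be the set of their subset sums, including $0$, and let
$$\varphi(u)=\max\{\sigma\in\Sigma:\ \sigma\le u/2\}.$$
The map $f_v$ will describe the steps within one round of the algorithm, and $\varphi$ the passage from one round to the next.

**Theorem 1.1.**

(a) *If $T\ge1$ and $u_0,\dots,u_T>0$ satisfy $u_{t+1}\le f_v(u_t)$, then $v<2/T$ and $u_T\le 1/T$.*

(b) *If $u_1,\dots,u_R\in\Sigma$ are positive and $u_{r+1}\le\varphi(u_r)$, then $R\le M$.*

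### 1.2. The steps in the pruned *gen*-OMP algorithm

Let $\mathcal B$ be a family of $m\ge1$ nonempty subsets of $\{1,\dots,d\}$, called *blocks*, each with at most $g$ elements. We write $w(F)=\sum_{i\in F}w_i$. For a vector $x$, we denote by $x_F$ its restriction to $F$, by $x^2$ the vector of its squared coordinates, by $\|x\|$ its Euclidean norm, and by $\|x\|_0$ the size of its support.

A *fractional cover* of $F$ is a family of numbers $y_B\ge0$ with $\sum_{B\ni i}y_B\ge1$ for all $i\in F$. Its *weight* is $\sum_B y_B$, and $\tau(F)$ is the least possible weight. For $w\ge0$,
$$w(F)\le\tau(F)\max_B w(B). \tag{1.1}$$

The algorithm sees the blocks through a *head oracle*, that is, a map $H$ from nonnegative vectors to blocks. Fix an integer $k\ge1$. We call a set $S$ *admissible* if
$$w(S)\le k\,w(H(w))\qquad\text{for all }w\ge0. \tag{1.2}$$
By linear programming duality, an admissible set has $\tau(S)\le k$, and hence $|S|\le kg$. Three cases are of particular interest.

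- The blocks are a list of groups and $H(w)$ is a heaviest one. By (1.1), $S$ is then admissible exactly when $\tau(S)\le k$. This includes all unions of $k$ groups.
- A model $\mathcal M$ of supports has a head approximation in the sense of [6]: $w(H(w))\ge\alpha\,w(S)$ for all $S\in\mathcal M$. Take for $\mathcal B$ the family of possible answers, which may be larger than $\mathcal M$, and take $k=\lceil1/\alpha\rceil$.
- Groups have costs, as in [7], and $\mathcal M$ consists of their unions within a budget. This is the previous case with $k=2$, by the algorithm of [10].

Let $\mathcal Q:\mathbb R^d\to\mathbb R$ be convex and differentiable, and put $D(x,h)=\mathcal Q(x+h)-\mathcal Q(x)-\langle\nabla\mathcal Q(x),h\rangle$. Let $\rho^+$ and $\rho_s^-$ be constants such that, for all $x\in\mathbb R^d$,
$$
\begin{aligned}
D(x,h)&\le\rho^+\|h\|^2&&\text{if $h$ is supported in one block,}\\
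D(x,h)&\ge\rho_s^-\|h\|^2&&\text{if $h$ is supported in a union of at most $s$ blocks.}
\end{aligned}\tag{1.3}
$$
As in [14], we assume that we can evaluate $\mathcal Q$ and $\nabla\mathcal Q$, and can find the minimizer $\mathcal X(F)$ of $\mathcal Q$ among points supported in a working set $F$.

A *$(p,q)$-pruning* is a procedure that takes a vector $a\ge0$ and returns a set $U$ together with a fractional cover of $U$ of weight at most $pk$, such that
$$a(U^c)\le q\,a(S^c)\qquad\text{for every admissible }S. \tag{1.4}$$

**Pruned *gen*-OMP** has an integer parameter $T$. It starts with $U=\emptyset$ and repeats the following *round*.

1. Put $F_0=U$ and $x_0=\mathcal X(F_0)$.
2. For $t=0,\dots,T-1$ put
$$B_t=H\big((\nabla\mathcal Q(x_t))^2\big),\quad \gamma_t=\|\nabla\mathcal Q(x_t)_{B_t}\|,\quad F_{t+1}=F_t\cup B_t,\quad x_{t+1}=\mathcal X(F_{t+1}).$$
3. Choose $t_*<T$ with the smallest $\gamma_t$, and replace $U$ by the pruning of $x_{t_*}^2$.

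Let $\hat x_R$ be a point with the least value of $\mathcal Q$ among those visited in the first $R$ rounds.

**Theorem 1.2** (Number of steps). *Assume (1.3), with $\rho^-_{2T}>0$ and*
$$T\ge 90\,k\,\rho^+/\rho^-_{2T}.$$
*Run pruned gen-OMP with the pruning of Lemma 3.3, which makes $O(kd\log 2d)$ calls to $H$ per round. Then every working set has an explicit fractional cover of weight at most $T+8k$. For every $\bar x$ with admissible support and every $R\ge1$,*
$$\mathcal Q(\hat x_R)\le\mathcal Q(\bar x)+4^{-R}\rho^-_{2T}\|\bar x\|^2. \tag{1.5}$$
*If $R>\|\bar x\|_0$, and in particular if $R=kg+1$, then*
$$\mathcal Q(\hat x_R)\le\mathcal Q(\bar x),\qquad \|\hat x_R-\bar x\|\le\frac{1.2\sqrt T}{\rho^-_{2T}}\max_B\|\nabla\mathcal Q(\bar x)_B\|. \tag{1.6}$$

The condition on $T$ is implicit, like those in [14, 24]. We write $\kappa=\rho^+/\rho^-_{2T}\ge1$. The order of strong convexity required depends neither on the accuracy nor on the size or overlap of the blocks. We have not optimized the constants.

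**Theorem 1.3** (Number of groups). *Let the blocks be given as a list, and let $0<\eta\le1$. Assume (1.3), with $\rho^-_{2T}>0$ and $T\ge32\kappa k/\sqrt\eta$. Run pruned gen-OMP for $kg+1$ rounds, with the heaviest-block oracle and the pruning of Lemma 3.4. The result $\hat x$ satisfies $\mathcal Q(\hat x)\le\mathcal Q(\bar x)$ for every $\bar x$ supported on $k$ blocks. A cover of its support by at most*
$$T+(1+\eta)(1+\ln g)\,k$$
*blocks can be found in polynomial time.*

**Corollary 1.4** (Recovery from a head oracle). *There is an absolute constant $C$ with the following property. Let $A$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries, where*
$$n\ge Ck\,(g+\ln m).$$
*With probability at least $1-2e^{-n/400}$, the following holds for all $\bar x$ with admissible support and all $\xi\in\mathbb R^n$. From $A$ and $A\bar x+\xi$, pruned gen-OMP computes a point $\hat x$ with*
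$$\|\hat x-\bar x\|\le3\|\xi\|.$$
*The number of arithmetic operations and calls to $H$ is polynomial in $n$, $d$ and $k$.*

**Remark 1.5** (Earlier bounds). For overlapping groups, the general bounds on the number of groups are of order $k\kappa\log(1/\varepsilon)$ in [7] and $k\kappa^2\log(\kappa/\varepsilon)$ in [9], each with its own version of $\kappa$. Theorem 1.3 gives order $k(\kappa+\log g)$ with $\varepsilon=0$. Corollary 1.4 attains the measurement bound that [3] obtains with exact projections, which are NP-hard here. Measurement bounds for the latent group norm of [8] appear in [20]. Proposition 4.2 shows that such bounds cannot hold for all signals supported on $k$ overlapping groups. For singleton blocks, sparsity $O(\kappa k)$ was already achieved in [1].

**Remark 1.6** (What cannot be improved). For $\mathcal Q(x)=\|x-\mathbf 1\|^2$ we have $\kappa=1$, and the task in Theorem 1.3 contains Set Cover. With sets of size at most $g$, that problem is NP-hard to approximate within $\ln g-O(\ln\ln g)$ [23]. Taking $\eta=(\ln g)^{-2/3}$ in Theorem 1.3 gives the ratio $(1+o(1))\ln g$ as $g\to\infty$, provided $\kappa$ stays bounded at the required order. So the leading term is optimal unless P = NP. For conditional hardness of lowering the power of $\kappa$, already with singleton blocks, see [12].

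A head oracle is also necessary for any method that certifies its support. Apply such a method to $\mathcal Q(x)=\sum_i(x_i-\sqrt{w_i})^2$. If it matches every point supported in $S$ and returns a fractional cover of weight $K$, then the heaviest block $B$ of that cover has $w(B)\ge w(S)/K$.

## 2. Proof of Theorem 1.1

### 2.1. The map $f_v$

Put $\psi(u)=\int_0^u\max(r,v)^{-2}\,dr$, so that $0<\psi(u)<2/v$ for $u>0$. The integrand is nonincreasing and $u_{t+1}<u_t$. Hence
$$\psi(u_t)-\psi(u_{t+1})\ge\frac{u_t-u_{t+1}}{\max(u_t,v)^2}\ge1 .$$
Summation gives $T<2/v$. Also $0<u_{t+1}\le u_t(1-u_t)$ implies $1/u_{t+1}\ge1/u_t+1$, so $u_T\le1/T$. ∎

### 2.2. The map $\varphi$

Order the numbers so that $a_1\ge\dots\ge a_M$. Put $P_j=\sum_{i\ge j}a_i$, with $P_{M+1}=0$. A subset sum $u\in(P_{j+1},P_j]$ must contain a term with index at most $j$. Thus $u\ge a_j$, and
$$2u>a_j+P_{j+1}=P_j .$$
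Since $u_{r+1}\le u_r/2$, each of the $M$ intervals $(P_{j+1},P_j]$ contains at most one of the $u_r$. ∎

Part (a) extends the usual $1/T$ estimate for greedy methods (see [22]). Part (b) is a version, for nonnegative terms, of a lemma of Goemans (see [19]). It plays the role of the feature gaining mechanism of [14].

## 3. The iterative estimation in pruned *gen*-OMP

We first extend strong convexity to fractionally covered sets and construct the prunings. We then analyze one round, and finally count the rounds. The alternation of enlarging and pruning a support is familiar from CoSaMP [16].

### 3.1. Strong convexity on fractionally covered sets

The next proof is Maurey's sampling argument, used for ordinary sparse eigenvalues in [11, 18]. Fractional covers also arise in the convex relaxations of Obozinski and Bach [17].

**Lemma 3.1.** *Let $E$ be a union of at most $r$ blocks, let $\tau(V)\le K$ with $0<K<\infty$, and let $N\ge1$ be an integer with $\rho^-_{r+N}\ge0$. For all $x$, and all $h$ supported in $E\cup V$,*
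$$D(x,h)\ge\Big(\rho^-_{r+N}-\frac{K\rho^+}{N}\Big)\|h\|^2 .$$

*Proof.* We may assume that $V$ is disjoint from $E$. Suppose first that $\mathcal Q$ is $C^2$, and let $G$ be half of its Hessian at an arbitrary point. Then $G$ is positive semidefinite, and its quadratic form obeys both bounds in (1.3).

Take a fractional cover $y$ of $V$ of weight exactly $K$, and put $z_i=\sum_{B\ni i}y_B$. Choose a random block $B$ with probability $y_B/K$. Let $Z_i=Kh_i/z_i$ for $i\in B\cap V$, and $Z_i=0$ otherwise. Then
$$\mathbb EZ=h_V,\qquad \mathbb E\|Z\|^2=K\sum_{i\in V}h_i^2/z_i\le K\|h\|^2 .$$
Let $\tilde h$ be $h_E$ plus the mean of $N$ independent copies of $Z$. This vector is supported on at most $r+N$ blocks and has expectation $h$. Therefore
$$
\begin{aligned}
\rho^-_{r+N}\|h\|^2\le\mathbb E\langle G\tilde h,\tilde h\rangle
&=\langle Gh,h\rangle+\frac{\mathbb E\langle GZ,Z\rangle-\langle Gh_V,h_V\rangle}{N}\\
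&\le\langle Gh,h\rangle+\frac{K\rho^+}{N}\|h\|^2 .
\end{aligned}
$$
Taylor's formula gives the claim.

In general, convolve $\mathcal Q$ with a nonnegative mollifier. This preserves convexity and (1.3). A differentiable convex function is $C^1$, so values and gradients converge, and the inequality passes to the limit. ∎

### 3.2. Pruning

Given $w\ge0$, define $\operatorname{cover}(w)$ by starting from $W=\emptyset$ and replacing $W$ by $W\cup H(w_{W^c})$ a total of $2k$ times. The following is the standard estimate for greedy coverage.

**Lemma 3.2.** *If $S$ is admissible and $W=\operatorname{cover}(w)$, then $w(W^c)\le w(S^c)+e^{-2}w(S)$.*

*Proof.* By (1.2), a step decreases $w(W^c)$ by at least
$$w(S\setminus W)/k\ge\big(w(W^c)-w(S^c)\big)/k .$$
So the difference $w(W^c)-w(S^c)$, initially $w(S)$, is at most $(1-1/k)^{2k}w(S)$ after $2k$ steps. ∎

We now repeat this procedure with changing weights, as in [4]. The weights are capped, as in smooth boosting [21], so that the features outside $S$ can never dominate them.

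**Lemma 3.3.** *There is an $(8,24)$-pruning that makes $O(kd\log2d)$ calls to $H$ and polynomially many arithmetic operations.*

*Proof.* If $a=0$, return $\emptyset$. Otherwise let $V$ be the support of $a$, let $\ell=|V|$, and let $L=\lceil\log_2(30\ell^2)\rceil$. For each $\beta\in\{a_i:i\in V\}$ do the following.

Put $\mu=\beta/(5\ell)$ and $w^0_i=\min(a_i,\mu)$. For $j=0,\dots,4L-1$ put $W_j=\operatorname{cover}(w^j)$ and
$$w_i^{j+1}=\begin{cases}w_i^j/2,& i\in W_j,\\ \min(a_i,2w_i^j),& i\notin W_j.\end{cases}$$
Let $U_\beta$ consist of the $i\in V$ that belong to $W_j$ for at least $L$ indices $j$. Give weight $1/L$ to each of the $8kL$ blocks used, counted with multiplicity. This is a fractional cover of $U_\beta$ of weight $8k$.

Return the set $U_\beta$ with the least $a(U_\beta^c)$. The number of calls to $H$ is at most $8kL\ell$.

To prove (1.4), fix an admissible $S$ and let $\sigma=a(S^c)$.

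- If $\sigma>0$, take $\beta=\max_{i\notin S}a_i$ and $\sigma'=\sigma$. Then $\beta\le\sigma\le\ell\beta$.
- If $\sigma=0$, take $\beta=\min_{i\in V}a_i$ and $\sigma'=\beta/30$.

In both cases
$$\sigma\le\sigma',\qquad \ell\mu\le6\sigma'\le30\ell^2\mu. \tag{3.1}$$

Let $m_j=\sum_iw_i^j$. Since $w^j\le a$, Lemma 3.2 gives
$$m_{j+1}\le\tfrac12m_j+\tfrac32w^j(W_j^c)\le\big(\tfrac12+\tfrac32e^{-2}\big)m_j+\tfrac32\sigma\le\tfrac34m_j+\tfrac32\sigma' .$$
As $m_0\le\ell\mu\le6\sigma'$, we have $m_j\le6\sigma'$ for all $j$. It follows that $w_i^{4L}\le2^Lw_i^0$ for every $i\in V$. Indeed, this is clear if $w_i^0=a_i$, and it follows from (3.1) if $w_i^0=\mu$.

Let $i\in V\setminus U_\beta$. Its weight is halved fewer than $L$ times and does not decrease otherwise. Hence it is doubled fewer than $2L$ times. At each of the remaining updates, of which there are more than $L$, the weight is set to $a_i$. Summing over $i$ gives
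$$L\,a(U_\beta^c)\le\sum_{j=1}^{4L}m_j\le24L\sigma' .$$
For $\sigma>0$ this is (1.4). For $\sigma=0$ it says that $a(U_\beta^c)<\min_{i\in V}a_i$, so $a(U_\beta^c)=0$. ∎

For a list of groups, rounding a linear program gives better constants.

**Lemma 3.4.** *Let the blocks be listed, let $H$ return a heaviest block, and let $\eta>0$. One linear program yields a $(1+\eta,\,1+1/\eta)$-pruning.*

*Proof.* Minimize $\sum_ia_i(1-z_i)$ subject to
$$y\ge0,\qquad \sum_By_B\le k,\qquad 0\le z_i\le1,\qquad z_i\le\sum_{B\ni i}y_B .$$
The indicator of an admissible $S$ is a feasible $z$, so the minimum is at most $a(S^c)$. Let $U=\{i:z_i\ge1/(1+\eta)\}$. Then $(1+\eta)y$ covers $U$, and $1-z_i>\eta/(1+\eta)$ outside $U$. ∎

### 3.3. One round

From now on we use any $(p,q)$-pruning, and assume that $\rho^-_{2T}>0$ and
$$T\ge\max\big\{18\sqrt{1+q},\ 10(1+p)\big\}\,\kappa k. \tag{3.2}$$
Put $\rho=0.9\,\rho^-_{2T}$. Fix $\bar x$ with admissible support $S$.

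In any round, $F_t$ is the union of $U$ and at most $T$ blocks, and $\tau(U\cup S)\le(1+p)k$. Lemma 3.1 with $r=N=T$ therefore gives
$$D(x,h)\ge\rho\|h\|^2\qquad\text{for all $x$, and all $h$ supported in }F_t\cup S. \tag{3.3}$$
In particular, each minimizer $\mathcal X(F_t)$ exists and is unique.

Call a round *unsuccessful* if $\Delta_t=\mathcal Q(x_t)-\mathcal Q(\bar x)>0$ for all $0\le t\le T$.

**Proposition 3.5.** *Suppose that an unsuccessful round starts from $U$ and ends with $U'$. Put $b=\|\bar x_{U^c}\|$ and $b'=\|\bar x_{(U')^c}\|$. Then*
$$b>0,\qquad b'\le b/2,\qquad \Delta_T\le4\rho^+kb^2/T .$$

*Proof.* If $b=0$, then $\bar x$ is supported in $F_0$, and so $\Delta_0\le0$. Thus $b>0$.

Let $t<T$. The point $x_t-\nabla\mathcal Q(x_t)_{B_t}/(2\rho^+)$ is supported in $F_{t+1}$. By (1.3),
$$\Delta_{t+1}\le\Delta_t-\frac{\gamma_t^2}{4\rho^+}. \tag{3.4}$$
The gradient at $x_t$ vanishes on $F_t$, and its restriction to $S$ has norm at most $\sqrt k\,\gamma_t$ by (1.2). So (3.3) gives
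$$\Delta_t+\rho\|x_t-\bar x\|^2\le\langle\nabla\mathcal Q(x_t),x_t-\bar x\rangle\le\sqrt k\,\gamma_t\,\|\bar x_{F_t^c}\|. \tag{3.5}$$
The last norm is at most $b$, and it is also at most $\|x_t-\bar x\|$. We use these two bounds in turn.

Set
$$u_t=\frac{\Delta_t}{4\rho^+kb^2},\qquad v_t=\frac{\gamma_t}{4\rho^+\sqrt k\,b},\qquad v=v_{t_*}.$$
The first bound and (3.5) give $0<u_t\le v_t$. Inequality (3.4) reads $u_{t+1}\le u_t-v_t^2$. Since $v_t\ge v>0$, we obtain $u_{t+1}\le f_v(u_t)$. Theorem 1.1(a) now yields the stated bound on $\Delta_T$, and also
$$\gamma_{t_*}<8\rho^+\sqrt k\,b/T .$$

Let $x=x_{t_*}$ and $h=x-\bar x$. Because $\Delta_{t_*}>0$, the second bound and (3.5) give
$$\|h\|\le\frac{\sqrt k\,\gamma_{t_*}}{\rho}\le\frac{8\kappa k}{0.9\,T}\,b .$$
Finally, (1.4) gives $\|x_{(U')^c}\|\le\sqrt q\,\|x_{S^c}\|=\sqrt q\,\|h_{S^c}\|$. Hence, by (3.2),
$$b'\le\|h_S\|+\sqrt q\,\|h_{S^c}\|\le\sqrt{1+q}\,\|h\|\le\frac{8}{0.9\cdot18}\,b<\frac b2 .\qquad∎$$

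No smallness of $\nabla\mathcal Q(\bar x)$ was used. This is why the value $\mathcal Q(\bar x)$ is reached with no additive noise term.

### 3.4. Gaining features

**Proposition 3.6.** *Under (3.2), inequality (1.5) holds for all $R\ge1$, and (1.6) holds for $R>\|\bar x\|_0$.*

*Proof.* Suppose that the first $R$ rounds are unsuccessful. Let $b_r$ be the value of $b$ in round $r$, so that $b_1=\|\bar x\|$. By Proposition 3.5 and (3.2),
$$\mathcal Q(\hat x_R)-\mathcal Q(\bar x)\le\tfrac4{18}\,\rho^-_{2T}\,4^{-(R-1)}\|\bar x\|^2 .$$
This implies (1.5), which is trivial if some round is successful.

The numbers $b_1^2,\dots,b_R^2$ are positive subset sums of the numbers $\bar x_i^2$, $i\in S$, and each is at most a quarter of its predecessor. Theorem 1.1(b) gives $R\le|S|$. So one of the first $|S|+1$ rounds is successful, which is the first part of (1.6).

For the second part let $h=\hat x_R-\bar x$. Its support has fractional cover number at most $T+(1+p)k\le1.1\,T$. By (3.3), the first part of (1.6), and (1.1),
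$$\rho\|h\|^2\le-\langle\nabla\mathcal Q(\bar x),h\rangle\le\sqrt{1.1\,T}\,\max_B\|\nabla\mathcal Q(\bar x)_B\|\,\|h\| .$$
It remains to note that $\sqrt{1.1}/0.9<1.2$. ∎

### 3.5. Proofs of Theorems 1.2 and 1.3 and of Corollary 1.4

*Proof of Theorem 1.2.* For $(p,q)=(8,24)$, both terms of the maximum in (3.2) equal $90$. Apply Lemma 3.3 and Proposition 3.6. Adding the blocks $B_t$, each with weight one, to the cover of $U$ gives the stated cover of every working set. ∎

*Proof of Theorem 1.3.* For $(p,q)=(1+\eta,1+1/\eta)$, the maximum in (3.2) is at most $32/\sqrt\eta$. So Proposition 3.6 applies. The support of $\hat x$ lies in the union of at most $T$ blocks and a set $U$ with $\tau(U)\le(1+\eta)k$. By Lovász's theorem [13], the greedy algorithm covers $U$ with at most $(1+\ln g)\,\tau(U)$ blocks. ∎

*Proof of Corollary 1.4.* Take $T=203k$, and choose $C$ so that $n\ge200Tg$ and $n\ge800T\ln m$. For a fixed set of at most $2Tg$ columns, the singular values of the corresponding submatrix lie in $[0.8,1.2]$ with probability at least $1-2e^{-n/200}$ [5, Theorem II.13]. There are at most $m^{2T}$ unions of at most $2T$ blocks to consider. So this holds for all of them with probability at least $1-2e^{-n/400}$.

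On that event, $\mathcal Q(x)=\|Ax-A\bar x-\xi\|^2$ satisfies (1.3) with $\rho^+=1.44$ and $\rho^-_{2T}=0.64$. Thus $90\kappa k\le T$. After $kg+1$ rounds, Theorem 1.2 gives $\mathcal Q(\hat x)\le\|\xi\|^2$, and hence $\|A(\hat x-\bar x)\|\le2\|\xi\|$. By (3.3),
$$\|\hat x-\bar x\|\le\frac{2\|\xi\|}{\sqrt{0.9\cdot0.64}}\le3\|\xi\| .$$
Each minimization is a linear least squares problem, so the total work is polynomial. ∎

## 4. Two methods that fail

The first example shows that the pruning step cannot be omitted.

**Proposition 4.1.** *For every $s\ge1$ and $\delta\in(0,1)$ there are blocks, a matrix $A$, and a vector $\bar x$ supported on two blocks with the following properties. The function $\mathcal Q(x)=\|A(x-\bar x)\|^2$ satisfies (1.3) with $\rho^+=1$ and $\rho_s^-=1-\delta$. Yet gen-OMP without pruning, always choosing the heaviest block, ends at a zero of $\mathcal Q$ different from $\bar x$.*

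*Proof.* Take an integer $L\ge s/\delta^2$ and features $o$ and $a_j,a_j',b_j$ for $1\le j\le L$. The blocks are
$$G=\{o,a_1,\dots,a_L\},\qquad G'=\{a_1',\dots,a_L'\},\qquad D_j=\{a_j,a_j',b_j\}.$$
Let all columns other than $A_o$ be orthonormal, and let $A_o=L^{-1/2}\sum_jA_{b_j}$. The columns within each block are orthonormal. A union of $s$ blocks contains at most $s$ of the $b_j$, so its Gram matrix differs from the identity by at most $\sqrt{s/L}\le\delta$ in norm.

Put $\bar x_{a_j}=\bar x_{a'_j}=2^{-j}$, $\bar x_{b_j}=0$ and $\bar x_o=\theta=2^{-L-1}$. Suppose that $D_1,\dots,D_{j-1}$ have been chosen, and score each block by the sum of the squared correlations of its columns with the residual. Then $D_j$ scores at least $2\cdot4^{-j}$, and more than every other $D_i$. The blocks $G$ and $G'$ score at most $\frac43\,4^{-j}+\theta^2<2\cdot4^{-j}$. So $D_j$ is chosen next.

After $L$ steps the residual vanishes, and the feature $o$ has not been selected. ∎

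The latent group norm of [8] is
$$\Omega(x)=\min\Big\{\sum_B\|v^B\|:\ \sum_Bv^B=x,\ v^B\text{ supported in }B\Big\}.$$

**Proposition 4.2.** *For every $L\ge1$ there are $L+1$ blocks of size at most two with the following property. If $A$ is Gaussian with $n\le L$ rows, then almost surely some $\bar x$ supported on two blocks does not minimize $\Omega$ on $\{x:Ax=A\bar x\}$.*

*Proof.* Take the blocks $\{o\}$ and $\{a,b_j\}$, $1\le j\le L$. Almost surely $A_o=\sum_j\beta_jA_{b_j}$ for some nonzero $\beta\in\mathbb R^L$. With $\mathbf e_i$ denoting the coordinate vectors, the points
$$\bar x=\mathbf e_a+\theta\,\mathbf e_o,\qquad x'=\mathbf e_a+\theta\sum_j\beta_j\mathbf e_{b_j}$$
have the same image under $A$. For $\theta>0$ we have $\Omega(\bar x)=1+\theta$. Splitting $\mathbf e_a$ among the blocks in proportion to $|\beta_j|$ gives
$$\Omega(x')\le\sqrt{1+\theta^2\|\beta\|_1^2},$$
which is less than $1+\theta$ for small $\theta$. ∎

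For the same blocks, Corollary 1.4 recovers all signals supported on two blocks from $O(\log(L+1))$ measurements.
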